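# The Minimax Rate of Learning Globally Smooth Functions on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest manifold Lipschitz constant compatible with a target loss measures how smooth a good predictor can be. This work determines how accurately it can be estimated from $N$ samples on an unknown manifold of dimension $d\ge3$. A dual problem built on a weighted point-cloud Laplacian has error $O(N^{-1/d})$, and it yields a function that meets the loss and global smoothness requirements to the same accuracy. We prove that no estimator improves on this by more than a constant factor, even when the manifold and the input distribution are known. The same construction shows that the minimax rate for estimating the 1-Wasserstein distance is exactly $N^{-1/d}$. The best previous lower bound for that problem was $(N\log N)^{-1/d}$.

## 1 Introduction

A predictor used in a physical system should vary slowly at every input it can meet. When inputs lie on a manifold, this calls for a bound on the Lipschitz constant in the geodesic metric. Cerviño, Chamon, Haeffele, Vidal and Ribeiro (2023) proposed to minimize this constant subject to a target loss. Their main result compares the optimal squared constant $P^*$ with the value $\hat D^*$ of an empirical dual problem.

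That result has three limitations. It assumes $\|\nabla f_1(z)-\nabla f_2(z)\|\le G|f_1(z)-f_2(z)|$ for all hypotheses $f_1,f_2$. By Grönwall's inequality, two hypotheses that agree at one point of a connected manifold must then coincide. Its empirical dual also uses manifold gradients, which are unavailable when the manifold is unknown. Finally, it does not say whether another method could be more accurate.

The last question is the hardest, because estimating an optimal value can be easier than finding an optimizer. For total variation and related functionals, the best estimator achieves with $N$ samples what the plug-in estimator achieves with $N\log N$. The corresponding question for optimization over Lipschitz functions has remained open even for the Wasserstein distance, where the objective is linear. We show that there is no such gain. Our contributions are the following.

**(C1)** We bound $|P^*-\hat D^*|$ for convex classes with equicontinuous gradients, without the assumption above and without conditions on the multipliers (Section 3.1).

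**(C2)** For the class of all Lipschitz functions on an unknown manifold, we show that a weighted Laplacian dual estimates $P^*$ and yields a globally smooth solution, both with error $O(N^{-1/d})$ (Section 3.2).

**(C3)** We prove a matching lower bound for all estimators. It also closes the logarithmic gap for estimating $W_1$ in every dimension $d\ge3$ (Section 3.3).

### Related Work

Empirical duals were analyzed by Chamon et al. (2023) for constraints in expectation. Boero et al. (2026) treat pointwise constraints when the optimal multiplier has a bounded density. Our bounds allow singular multipliers.

The order $N^{-1/d}$ for uniform convergence over Lipschitz functions is classical (Dudley, 1969), and it underlies learning by Lipschitz extension in a known metric (von Luxburg and Bousquet, 2004; Gottlieb et al., 2017). Geodesic distances can be estimated from samples (Arias-Castro and Le Gouic, 2019; Aamari et al., 2023). Our upper bound combines these ideas with a thin-strip argument of the kind used by Díaz et al. (2016).

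The main new argument is the lower bound. For $W_1$, Liang (2019) proved a lower bound of order $N^{-1/d}\log\log N/\log N$. Niles-Weed and Rigollet (2022) improved it to $(N\log N)^{-1/d}$ and asked for the remaining gap to be closed. The same logarithm appears in Manole and Niles-Weed (2024) and Kato and Wang (2026). It comes from a reduction to total variation estimation, where it cannot be removed (Jiao et al., 2018).

We use a different reduction, which borrows from several sources: polynomial secret sharing (Shamir, 1979), code concatenation (Forney, 1966), linearization of Lipschitz functions by averaging (Godefroy and Kalton, 2003), realization of networks in three dimensions (Kolmogorov and Barzdin, 1967), and the empty-ball condition of Gabriel and Sokal (1969).

## 2 Minimal Manifold Lipschitz Constants

Let $\mathcal M\subset\mathbb R^D$ be a compact connected $d$-dimensional manifold with geodesic distance $d_{\mathcal M}$. We observe $N$ independent pairs $(x_n,y_n)$ from a distribution $p$ on $\mathcal M\times\mathbb R$. Predictions lie in a bounded interval, normalized to $[-1,1]$. For a loss $\ell$, write
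$$R(f)=\mathbb E\,\ell(f(x),y),\qquad \hat R(f)=\frac1N\sum_{n=1}^N\ell(f(x_n),y_n).$$

**Definition 1 (Manifold Lipschitz constant).** For $f:\mathcal M\to\mathbb R$, let
$$\mathrm{Lip}(f)=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{d_{\mathcal M}(x,x')}.$$
For $f\in C^1$, this equals $\max_z\|\nabla_{\mathcal M}f(z)\|$.

Given a convex class $\mathcal H$ of Lipschitz functions $\mathcal M\to[-1,1]$ and a target $\epsilon$, the problem is
$$P^*=P(\epsilon),\qquad P(e)=\inf\{\mathrm{Lip}(f)^2:\ f\in\mathcal H,\ R(f)\le e\}.\tag{1}$$
Convexity corresponds to Assumption 2 of Cerviño et al. (2023), which asks the class to be $C^1$-dense in its convex hull. We write $\mathcal H_{\rm all}$ for the class of all Lipschitz functions $\mathcal M\to[-1,1]$.

## 3 Optimal Learning under Global Lipschitz Constraints

### 3.1 Consistency of the empirical dual problem

The empirical dual of Cerviño et al. (2023) is
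$$\hat D^*=\max_{\mu\ge0,\ \lambda}\ \inf_{f\in\mathcal H}\ \mu\big(\hat R(f)-\epsilon\big)+\sum_{n=1}^N\lambda_n\|\nabla_{\mathcal M}f(x_n)\|^2,\tag{2}$$
where $\lambda$ ranges over probability vectors. We make three assumptions.

**Assumption 1.** For predictions in $[-1,1]$, the loss takes values in $[0,B]$ and is convex and $M$-Lipschitz in the prediction.

**Assumption 2.** Every closed geodesic ball of radius $\rho$ has probability at least $\min(1,p_0\rho^d)$. Moreover, $d_{\mathcal M}(x,x')\le\|x-x'\|+A\|x-x'\|^3$ whenever $\|x-x'\|\le1/A$.

**Assumption 3.** Some $\tilde f\in\mathcal H$ satisfies $\mathrm{Lip}(\tilde f)\le L_0$ and $R(\tilde f)\le\epsilon-\gamma$, where $L_0,\gamma>0$.

Assumptions 1 and 3 are the loss and strict feasibility conditions of the earlier work. Assumption 2 is an addition. Its first part ensures that the samples reach every region where smoothness is required. Its second part holds for every manifold of positive reach (Boissonnat et al., 2019).

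**Proposition 1.** *Let Assumptions 1–3 hold with $\mathcal H\subset C^1$. Suppose the functions $z\mapsto\|\nabla_{\mathcal M}f(z)\|^2$, $f\in\mathcal H$, share a concave nondecreasing modulus of continuity $\omega$. Suppose also that $\sup_{\mathcal H}|R-\hat R|\le\zeta<\gamma$ with probability at least $1-\delta$. Then, with probability at least $1-2\delta$,*
$$|P^*-\hat D^*|\le\frac{L_0^2}{\gamma}\,\zeta+\omega\bigg(\Big(\frac{2\log(2/\delta)}{p_0N}\Big)^{1/d}\bigg).$$

The first term is the cost of sampling the loss, and the second is the cost of sampling the constraints.

**Remark 1 (A geometric term is necessary).** Let $x$ be uniform on the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Take $y=1$, the absolute loss, $\epsilon=3/4$, and
$$\mathcal H=\{\theta\phi:0\le\theta\le1\},\qquad \phi(z)=\frac12+\frac1{4d}\sum_j\sin2\pi z_j .$$
Then $P^*=\frac14\max\|\nabla\phi\|^2$. By Lemma 1 below, $\hat D^*=(\frac14+O_P(N^{-1/2}))\max_n\|\nabla\phi(x_n)\|^2$. The function $\|\nabla\phi\|^2$ has finitely many maxima, all nondegenerate. For $d\ge5$, the error is therefore of order $N^{-2/d}\gg N^{-1/2}$. This example satisfies the assumptions of Proposition 1 of Cerviño et al. (2023), whose stated bound is $O(N^{-1/2})$ here. That bound thus needs an additional geometric term.

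### 3.2 A Laplacian dual on an unknown manifold

Proposition 1 needs manifold gradients and does not cover $\mathcal H_{\rm all}$. Placing the multipliers on edges removes both restrictions.

**Definition 2 (Weighted point-cloud Laplacian).** Let $r=(\log^2N/N)^{1/(2d-1)}$ and $E=\{i<j:\|x_i-x_j\|\le r\}$. For a probability vector $\lambda$ on $E$ and $\mathbf f=(f(x_n))_n$, set
$$\mathbf f^\top\mathbf L_\lambda\mathbf f=\sum_{ij\in E}\lambda_{ij}\frac{(f(x_i)-f(x_j))^2}{\|x_i-x_j\|^2},\qquad\text{with }0/0=0 .$$

The associated dual problem is
$$\hat D^*_{\mathbf L}=\max_{\mu\ge0,\ \lambda}\ \min_{f\in\mathcal H_{\rm all}}\ \mu\big(\hat R(f)-\epsilon\big)+\mathbf f^\top\mathbf L_\lambda\mathbf f.\tag{3}$$
Its primal is a finite convex program: minimize the largest squared difference quotient over $E$ subject to $\hat R\le\epsilon$. Let $(\hat f_n)_n$ be the sample values of a solution. We extend them by a local version of McShane's formula:
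$$\hat f(x)=\min\Big\{1,\ \min_{n:\|x-x_n\|\le r}\big(\hat f_n+L'\|x-x_n\|\big)\Big\},\qquad L'=\sqrt{\hat D^*_{\mathbf L}}+N^{-1/d}.\tag{4}$$
The only information about $\mathcal M$ used in (3) and (4) is its dimension.

**Proposition 2.** *Let $d\ge3$ and $\mathcal H=\mathcal H_{\rm all}$, and let Assumptions 1–3 hold. There are $C,N_0$, depending only on $d$ and the constants in those assumptions, such that for $N\ge N_0$, with probability at least $1-1/N$,*
$$|\hat D^*_{\mathbf L}-P^*|\le CN^{-1/d},\qquad \mathrm{Lip}(\hat f)^2\le P^*+CN^{-1/d},\qquad R(\hat f)\le\epsilon+CN^{-1/d}.$$

The Lipschitz bound holds on all of $\mathcal M$. It contains no complementary slackness residual and requires no regularity of $\lambda$.

### 3.3 A matching lower bound

**Proposition 3.** *Let $d\ge3$, $\mathcal M=\mathbb T^d\subset\mathbb R^{2d}$ and $\mathcal H=\mathcal H_{\rm all}$. Take the absolute loss with $\epsilon=1/2$, or the squared loss with $\epsilon=1/4$. There is $c=c(d)>0$ such that, for every large $N$, there is a finite family of distributions with the following properties.*

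1. *All members have labels in $[-1,1]$ and the same input marginal, which dominates half the uniform measure. All satisfy Assumption 3 with $L_0=2$ and $\gamma=1/64$.*
2. *For every estimator $\hat P$ based on $N$ samples, some member has $\mathbb P\big(|\hat P-P^*|\ge cN^{-1/d}\big)\ge1/3$.*
3. *For every learner $\hat f$ with values in $\mathcal H_{\rm all}$, there is a member under which, with probability at least $1/3$, either $\mathrm{Lip}(\hat f)^2>P^*+cN^{-1/d}$ or $R(\hat f)>\epsilon+cN^{-1/d}$.*

These distributions satisfy Assumptions 1–3 with constants independent of $N$. Propositions 2 and 3 therefore give our main result: **the minimax rate for problem (1) is exactly $N^{-1/d}$, and the Laplacian dual attains it.**

**Corollary 1.** *For $d\ge3$, consider estimators based on $N$ samples from each of two distributions on $[0,1]^d$. Then*
$$\inf_{\hat W}\ \sup_{\nu,\nu'}\ \mathbb E\,\big|\hat W-W_1(\nu,\nu')\big|\asymp N^{-1/d}.$$
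*The lower bound holds even if $\nu'$ is known to the estimator.*

The proof hides one bit in $K=O(N)$ small cells by repeated secret sharing, so that the cells visited by the sample almost never reveal anything about it. We then add a known signed measure that penalizes Lipschitz functions for decreasing along a network of wires. The network makes the optimization over Lipschitz functions decode the bit, which changes the optimal value by order $K^{-1/d}$. Each level of sharing costs some signal, volume and mass. All three costs are summable over the levels, which is why no logarithm is lost.

**Remark 2 (Scope).** The hard marginals are mixtures of the uniform measure and finitely many atoms. The lower bound does not cover the smaller model in which densities are also uniformly bounded above. We make no claim for $d\le2$ or for $W_p$ with $p>1$, and the constants are not optimized.

## 4 Conclusion

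For $d\ge3$, a weighted Laplacian dual estimates the minimal manifold Lipschitz constant at the best possible rate and yields a function with global guarantees. In the worst case, estimating this one number is as hard as learning the function. Likewise, the plug-in estimator of $W_1$ is minimax optimal up to a constant.

## References

- Aamari, Berenfeld, Levrard (2023). Optimal reach estimation and metric learning. *Ann. Statist.*
- Arias-Castro, Le Gouic (2019). Unconstrained and curvature-constrained shortest-path distances and their approximation. *Discrete Comput. Geom.*
- Boero, Hounie, Chamon, Ribeiro (2026). Everywhere learning: artificial intelligence with pointwise constraints. arXiv:2606.01557.
- Boissonnat, Lieutier, Wintraecken (2019). The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*
- Cerviño, Chamon, Haeffele, Vidal, Ribeiro (2023). Learning globally smooth functions on manifolds. *ICML*; arXiv:2210.00301.
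- Chamon, Paternain, Calvo-Fullana, Ribeiro (2023). Constrained learning with non-convex losses. *IEEE Trans. Inf. Theory.*
- Díaz, Mitsche, Perarnau, Pérez-Giménez (2016). On the relation between graph distance and Euclidean distance in random geometric graphs. *Adv. Appl. Probab.*
- Dudley (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*
- Forney (1966). *Concatenated Codes.* MIT Press.
- Gabriel, Sokal (1969). A new statistical approach to geographic variation analysis. *Syst. Zool.*
- Godefroy, Kalton (2003). Lipschitz-free Banach spaces. *Studia Math.*
- Gottlieb, Kontorovich, Krauthgamer (2017). Efficient regression in metric spaces via approximate Lipschitz extension. *IEEE Trans. Inf. Theory.*
- Jiao, Han, Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory.*
- Kato, Wang (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.
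- Kolmogorov, Barzdin (1967). On the realization of networks in three-dimensional space. *Problemy Kibernetiki.*
- Liang (2019). On the minimax optimality of estimating the Wasserstein metric. arXiv preprint.
- von Luxburg, Bousquet (2004). Distance-based classification with Lipschitz functions. *JMLR.*
- Manole, Niles-Weed (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*
- Niles-Weed, Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli.*
- Shamir (1979). How to share a secret. *Commun. ACM.*

## Appendix A. Duality and Sensitivity

**Lemma 1.** *Let $G_1,\dots,G_k$ be nonnegative convex functionals on $\mathcal H$. If some $f\in\mathcal H$ has $\hat R(f)<\epsilon$, then*
$$\max_{\mu\ge0,\lambda}\inf_{f\in\mathcal H}\Big\{\mu(\hat R(f)-\epsilon)+\sum_i\lambda_iG_i(f)\Big\}=\inf\Big\{\max_iG_i(f):f\in\mathcal H,\ \hat R(f)\le\epsilon\Big\},$$
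*where $\lambda$ ranges over probability vectors.*

*Proof.* Minimize $\rho\in\mathbb R$ subject to $G_i(f)\le\rho$ and $\hat R(f)\le\epsilon$. This convex program has finitely many constraints and a strictly feasible point, so strong duality holds with dual attainment. Minimizing the Lagrangian over $\rho$ forces $\sum_i\lambda_i=1$. ∎

**Lemma 2.** *For $0\le\zeta\le\gamma$, we have $|P(\epsilon\pm\zeta)-P^*|\le L_0^2\zeta/\gamma$.*

*Proof.* On $[\epsilon-\gamma,\infty)$, the function $P$ is convex and nonincreasing, with values in $[0,L_0^2]$. Its secant slopes over $[\epsilon-\zeta,\epsilon]$ and $[\epsilon,\epsilon+\zeta]$ therefore lie between its slope over $[\epsilon-\gamma,\epsilon]$ and zero. ∎

## Appendix B. Proof of Proposition 1

Work on the uniform convergence event. Lemma 1 gives
$$\hat D^*=\inf\Big\{\max_n\|\nabla_{\mathcal M}f(x_n)\|^2:\hat R(f)\le\epsilon\Big\}\le P(\epsilon-\zeta).$$

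For the other direction, let $\mathcal F=\{f\in\mathcal H:R(f)\le\epsilon+\zeta\}$. The integral $\int\|\nabla_{\mathcal M}f\|^2d\lambda$ is convex in $f$. It is affine and continuous in $\lambda$ on the weakly compact set of probability measures on $\mathcal M$. The minimax theorem gives a nonrandom probability measure $\lambda^*$ with
$$P(\epsilon+\zeta)=\inf_{f\in\mathcal F}\int\|\nabla_{\mathcal M}f\|^2d\lambda^* .$$
Let $\rho(z)=\min_nd_{\mathcal M}(z,x_n)$ and $\bar\rho=\int\rho\,d\lambda^*$. Every empirically feasible $f$ lies in $\mathcal F$, so concavity of $\omega$ gives $P(\epsilon+\zeta)\le\hat D^*+\omega(\bar\rho)$.

By Assumption 2, $\mathbb P(\rho(z)>a)\le e^{-Np_0a^d}$, and hence $\mathbb E\,e^{Np_0\rho(z)^d/2}\le2$. Jensen's inequality gives the same bound for $\bar\rho$. By Markov's inequality, $\bar\rho^d\le2\log(2/\delta)/(p_0N)$ with probability at least $1-\delta$. Lemma 2 completes the proof. ∎

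## Appendix C. Proof of Proposition 2

By Assumption 2 and a packing argument, $\mathcal M$ has geodesic $\rho$-nets of size at most $C\rho^{-d}$ for $\rho\le1$. We take $N$ large throughout and note that $r^2=o(N^{-1/d})$.

**Lemma 3.** *With probability at least $1-1/(2N)$, every $f\in\mathcal H_{\rm all}$ with $\mathrm{Lip}(f)\le2L_0$ satisfies $|R(f)-\hat R(f)|\le\zeta:=CN^{-1/d}$.*

*Proof.* This is Dudley's chaining argument. Project $x$ successively onto nets at scales $2^{-J},\dots,1$. This writes $f(x)$ as a remainder of size at most $C2^{-J}$ plus $J+1$ terms. The $j$th term is bounded by $C2^{-j}$ and is constant on the cells of a fixed partition into at most $C2^{jd}$ sets. By Cauchy–Schwarz, the Rademacher complexity is at most
$$C2^{-J}+C\sum_{j\le J}2^{-j}\sqrt{2^{jd}/N}.$$
For $2^J\asymp N^{1/d}$ and $d\ge3$, this is $O(N^{-1/d})$. Symmetrization, contraction and McDiarmid's inequality finish the proof. ∎

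**Lemma 4.** *With probability at least $1-1/(2N)$, every point of $\mathcal M$ is within $r/2$ of a sample, and the following holds. For all $x,x'\in\mathcal M$ with $r/2\le\|x-x'\|\le r$, some sample $x_j$ satisfies*
$$\|x-x_j\|,\ \|x'-x_j\|\in[r/7,r],\qquad\|x-x_j\|+\|x_j-x'\|\le\|x-x'\|+Cr^3 .$$

*Proof.* Fix an $r^2$-net. Take net points $z,z'$ with $r/4\le\|z-z'\|\le2r$, and let $\psi:[0,1]\to\mathcal M$ be a constant-speed shortest path between them, of length $l$. Then
$$\begin{aligned}\|\psi(t)-(1-t)z-tz'\|^2&=(1-t)\|\psi(t)-z\|^2+t\|\psi(t)-z'\|^2-t(1-t)\|z-z'\|^2\\&\le t(1-t)\big(l^2-\|z-z'\|^2\big)\le Cr^4 .\end{aligned}$$
The $r^2$-neighborhood of $\psi([1/3,2/3])$ contains at least $c/r$ disjoint geodesic balls of radius $r^2$. Its probability is thus at least $cr^{2d-1}=c\log^2N/N$. The same lower bound holds for the balls of radius $r/4$ around net points. All these sets contain a sample, except with probability at most $Cr^{-4d}e^{-c\log^2N}$.

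Approximating $x,x'$ by net points now gives a sample within $Cr^2$ of the middle third of the segment $[x,x']$. The claimed bounds follow from Pythagoras' theorem. ∎

*Proof of Proposition 2.* Work on both events. The difference quotients of any $f$ over $E$ are at most $(1+Ar^2)\mathrm{Lip}(f)$. The infimum defining $P(\epsilon-\zeta)$ can be restricted to $\mathrm{Lip}(f)\le L_0$. Lemmas 1–3 therefore give
$$\hat D^*_{\mathbf L}\le(1+Ar^2)^2P(\epsilon-\zeta)\le P^*+CN^{-1/d}.\tag{5}$$
By Lemma 1, $|\hat f_i-\hat f_j|\le(L'-N^{-1/d})\|x_i-x_j\|$ on $E$. Hence $\hat f(x_n)=\hat f_n$ for all $n$.

Suppose $r/2\le\|x-x_i\|\le r$, and take $x_j$ from Lemma 4 with $x'=x_i$. Then
$$\hat f_j+L'\|x-x_j\|\le\hat f_i+L'\|x-x_i\|+CL'r^3-N^{-1/d}r/7<\hat f_i+L'\|x-x_i\| .$$
So the inner minimum in (4) is attained at a sample within $r/2$ of $x$. That sample is admissible for every $x'$ with $\|x-x'\|\le r/2$, which gives $\hat f(x')\le\hat f(x)+L'\|x-x'\|$. Summing along shortest paths yields $\mathrm{Lip}(\hat f)\le L'\le2L_0$.

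Lemma 3 now gives $R(\hat f)\le\epsilon+\zeta$. Consequently $L'^2\ge P(\epsilon+\zeta)\ge P^*-CN^{-1/d}$. Together with (5), this proves all three bounds. ∎

## Appendix D. Construction of the Hard Instances

From here on, constants depend only on $d$, and terms written $o(t)$ do not depend on $N$. For a signed measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$ and denote its total variation norm by $\|\sigma\|$. The all-ones vector is $\mathbf 1$.

### D.1 Blocks and the hidden bit

For $t\ge0$, let $J_t=\lfloor t^{1/6}\rfloor$, let $q_t$ be the least prime at least $16(J_t+1)^2$, and let $\Sigma_t=\mathbb F_{q_t}$. Thus $q_0=17$ and $q_t\le32(J_t+1)^2$. Each level $t\ge1$ has a set of *words* $W_t$, a map $s:W_t\to\Sigma_t$, and a family of maps $c_i:W_t\to\Sigma_{t-1}$.

- **Sharing levels, $t=j^6$.** Since $q_t\le q_{t-1}^2$, we can fix an injection $b\mapsto(b_1,b_2)$ of $\Sigma_t$ into $\Sigma_{t-1}^2$. Let $W_t=\Sigma_t\times\Sigma_{t-1}$ and $s(b,\rho)=b$. For $i\in\Sigma_{t-1}$, let $c_i(b,\rho)=\rho+b_1i+b_2i^2$. Put $\alpha_t=2/q_{t-1}\le1/(8j^2)$.
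- **Copying levels, all other $t$.** Let $W_t=\Sigma_t=\Sigma_{t-1}$. There is a single map $c_i$, and both it and $s$ are the identity. Put $\alpha_t=0$.

In both cases, two distinct words agree under at most a fraction $\alpha_t$ of the maps $c_i$. Define
$$h_t=600q_t^2(t+1)^2,\qquad m_t=|W_t|^2h_{t-1}h_t,\qquad\Pi_t=m_1\cdots m_t,$$
$$V_0=\{0,\dots,3h_0\}^{\Sigma_0},\qquad V_t=\{0,\dots,3m_th_t\}^{W_t}.$$

A *slot* at level $t\ge1$ is a tuple $(i,z^1,z^2,\xi)$. Here $i$ indexes a map $c_i$, the vectors $z^1,z^2$ lie in $\{0,\dots,m_th_t-1\}^{\Sigma_t}$, and $\xi\in\{0,\dots,m_t-1\}^{W_t}$. The *position* of the slot is
$$v=z^1\circ s+z^2\circ s+\xi\in V_t .$$
Let $n_t$ be the number of slots, with $n_0=1$. Put $k_t=n_t(t+1)^2(|V_{t+1}|+1)$ and $K_t=(k_1\cdots k_t)^d$. Since $|W_t|=O(t^{2/3})$ and $h_t,m_t$ grow polynomially,
$$h_t,\ m_t,\ |V_t|,\ k_t=e^{o(t)},\qquad k_t\ge m_t^3,\qquad\Pi_t\ge2^t.\tag{6}$$
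In particular, $A_0:=d\sum_{t\ge1}2^{-J_{t-1}}\log k_t$ is finite.

A *block* $Q$ of level $t$ has its own copy of the vertex set $V_t$. Some vertices are *terminals*, indexed by $u\in\{0,\dots,3h_t\}^{\Sigma_t}$. A block of level $0$ is a *leaf*, and its terminal $u$ is the vertex $u$. For $t\ge1$, terminal $u$ is the vertex $m_t(u\circ s)$, and $Q$ has $k_t^d$ children of level $t-1$, equally many in each slot.

For $t\ge1$, define a directed graph $G_Q$ on the vertices of $Q$ and the terminals of its children. It has two kinds of arcs:

- all arcs $x\to x+e_w$ within $V_t$, for $w\in W_t$;
- arcs in both directions between terminal $u$ of a child and the vertex $v+u\circ c_i$, where $i$ and $v$ come from the child's slot.

The latter vertex lies in $V_t$ because $m_t+3h_{t-1}\le m_th_t$.

Given $N$, let $T$ be maximal with $K_T\le N$, and let $k=\lceil(e^{A_0+1}N/K_T)^{1/d}\rceil$. Take $k^d$ *top blocks* of level $T$. The total number of leaves $K=k^dK_T$ satisfies $e^{A_0+1}N\le K\le CN$. Also $k^d\le Ck_{T+1}^d=e^{o(T)}$, and $T\to\infty$ with $N$.

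Each block of level $t$ receives a *class* in $\Sigma_t$. Under hypothesis $\mathsf H_0$ all top blocks have class $0$, and under $\mathsf H_1$ they all have class $1$. A non-leaf block of class $b$ independently draws a uniform word $w\in s^{-1}(b)$. Its children in slots with index $i$ receive class $c_i(w)$. Let $\mathbf a=(a_1,\dots,a_K)$ be the classes of the leaves.

**Lemma 5.** *Given $\mathbf a$, draw $N$ independent observations from a mixture with fixed weights. Suppose each leaf $j$ has one component, of weight at most $1/K$, whose law depends only on $a_j$. Suppose the other components do not depend on $\mathbf a$. Then the total variation distance between the laws of the sample under $\mathsf H_0$ and $\mathsf H_1$ tends to zero.*

*Proof.* Reveal the component from which each observation was drawn. These choices are independent of the classes. Call a leaf *exposed* if its component was chosen. Call a higher block exposed if it has at least two exposed children at a sharing level, or at least one at a copying level.

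If a block is not exposed, the joint law of the classes of its exposed leaves does not depend on its own class. This follows by induction. Given the word, the subtrees are independent, and each unexposed child contributes a fixed law. At a sharing level there may be one exposed child, but its class $c_i(w)$ is uniform whatever the parent's class. The two sample laws therefore agree unless a top block is exposed.

An exposed block of level $t$ has a witness consisting of $2^{J_t}$ distinct exposed leaves. The number $N_t$ of possible witnesses satisfies $N_0=1$, with $N_t\le k_t^dN_{t-1}$ at copying levels and $N_t\le(k_t^dN_{t-1})^2$ at sharing levels. Hence $2^{-J_t}\log N_t\le A_0$. Any $n$ specified leaves are all exposed with probability at most $(N/K)^n$. Some top block is thus exposed with probability at most
$$k^d\big(e^{A_0}N/K\big)^{2^{J_T}}\le e^{o(T)}\exp(-2^{J_T})\longrightarrow0.\qquad∎$$

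### D.2 Decoding by monotone functions

For a function $g$ on the terminals of a level-$t$ block and a symbol $a\in\Sigma_t$, define
$$Z_a(g)=\mathbb E\big[g(u+e_a)-g(u)\big],\qquad Y(g)=\frac{g(3h_t\mathbf 1)-g(0)}{3h_t}.$$
Here $u=u^1+u^2$, with $u^1,u^2$ independent and uniform on $\{0,\dots,h_t-1\}^{\Sigma_t}$.

Let $\beta_0=\kappa_0=0$. For $t\ge1$, let
$$\beta_t=\frac{60q_t^2}{h_t}=\frac1{10(t+1)^2},\qquad\kappa_t=\kappa_{t-1}+\beta_{t-1}+\alpha_t .$$
Then $\kappa_t+\beta_t\le\sum_{j\ge1}(\alpha_j+\beta_j)<1/2$. With $F_t=K_t/(K\Pi_t)$, define a signed measure on the terminals of $Q$ by
$$U_{Q,a}=F_t\Big(Z_a+\kappa_t\sum_{b\in\Sigma_t}Z_b+\beta_tY\Big).$$
It has total mass zero and norm at most $4q_tF_t$. We write $U_Q$ when $a$ is the class of $Q$. For leaf $j$, this is $Z_{a_j}/K$.

**Lemma 6.** *Let $Q$ have level $t\ge1$, and put $\Lambda_t=8q_tm_tF_t$. Every real function $g$ on the vertices of $G_Q$ satisfies*
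$$\sum_{Q'\text{ child of }Q}U_{Q'}(g)\le U_Q(g)+\Lambda_t\sum_{(x\to x')\in G_Q}\big(g(x)-g(x')\big)_+ .$$

*Proof.* Write $q,h,m,W$ for the level-$t$ quantities.

*Reduction to monotone functions.* Let $\bar g(x)$ be the maximum of $g$ over vertices from which $x$ can be reached, including $x$. Then $\bar g$ is nondecreasing along arcs, and $0\le\bar g-g\le\sum(g(x)-g(x'))_+$. Since $k_t^dF_{t-1}=mF_t$, we have $\|\sum U_{Q'}-U_Q\|\le\Lambda_t$. It therefore suffices to treat functions that are nondecreasing along arcs.

Such a function is determined by its restriction to $V_t$, which is coordinatewise nondecreasing. The constant case is trivial, so normalize its minimum to $0$ and its maximum to $1$. For the block $Q$ we then have $Y=1/(3h)$. Extend $g$ to $\mathbb N^W$ by truncating coordinates at $3mh$, and write $\Delta_xg=g(\cdot+x)-g$.

*A bound on second differences.* Let $X_1,X_2,X_3$ be independent random vectors in $\mathbb N^W$. Let $0\le x\le n\mathbf 1$ and $x'\ge0$. Then
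$$\big|\mathbb E\,\Delta_{x'}\Delta_xg(X_1+X_2+X_3)\big|\le\mathrm{TV}(X_1,X_1+n\mathbf 1)\,\mathrm{TV}(X_2,X_2+x').\tag{7}$$
Indeed, by monotonicity, the function $z\mapsto\mathbb E\,\Delta_xg(X_1+z+X_3)$ takes values between $0$ and the first factor. We will also use that shifting a uniform vector on $\{0,\dots,n-1\}^I$ by $x$ changes its law by at most $\|x\|_1/n$ in total variation.

*The children.* Let $v$ be the position of a uniformly random slot, and put $\pi_w=\mathbb E\,\Delta_{e_w}g(v)\ge0$. Apply (7) with $X_1=z^1\circ s$ and $X_2=\xi$. For $0\le x\le3h_{t-1}\mathbf 1$, it gives
$$\big|\mathbb E\,\Delta_{e_w}g(v+x)-\pi_w\big|\le\frac q{mh}\cdot\frac{3h_{t-1}|W|}m=\frac{3q}{m|W|h^2}=:\vartheta.\tag{8}$$
Let $\bar\pi$ be the measure on $W$ with weights $\pi_w+\vartheta$. Split each increment into unit steps and apply (8). Averaged over the children with slot index $i$, the functional $Z_a$ is at most $\bar\pi(c_i^{-1}(a))$, and $Y$ is at most $\bar\pi(W)$.

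Let $w^*$ be the word drawn by $Q$. Any other word agrees with $w^*$ for at most a fraction $\alpha_t$ of the indices $i$. Therefore
$$\sum_{Q'}U_{Q'}(g)\le mF_t\big(\bar\pi(\{w^*\})+\kappa_t\bar\pi(W)\big).\tag{9}$$

*The parent.* Fix $b\in\Sigma_t$ and let $\chi=e_b\circ s$. By (8),
$$m\,\bar\pi(s^{-1}(b))\le m\,\mathbb E\Delta_\chi g(v)+2m|W|\vartheta=m\,\mathbb E\Delta_\chi g(v)+6q/h^2 .$$
Apply (7) with $X_1=z^1\circ s$, $X_2=z^2\circ s$, $x=\chi$ and $x'=j\chi$. Summing over $0\le j<m$ gives
$$m\,\mathbb E\Delta_\chi g(v)\le\mathbb E\Delta_{m\chi}g(v)+q/h^2 .$$
Dividing $z^1,z^2$ by $m$ with remainder writes $v=m(u^1+u^2)\circ s+x$. Here $u^1,u^2$ are distributed as in the definition of $Z_b$, and $0\le x\le3m\mathbf 1$ is independent of them. Condition on $x$ and apply (7) with $X_1=mu^1\circ s$, $X_2=mu^2\circ s$, $X_3=0$ and $x'=m\chi$. This gives
$$\mathbb E\Delta_{m\chi}g(v)\le Z_b+3q/h^2,$$
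where $Z_b$ now refers to $Q$. The last three displays yield $m\bar\pi(s^{-1}(b))\le Z_b+(30q/h)Y$.

Substitute this into (9). The class of $Q$ is $s(w^*)$, and $(30q/h)(1+\kappa_tq)\le\beta_t$. Hence the right side of (9) is at most $U_Q(g)$. ∎

### D.3 Drawing the graphs in a cube

**Cubes.** Put $k_{-1}=1$ and define lengths by
$$\eta_{t+1}=(k_{t-1}+|V_t|+1)\,\eta_t\quad(t\ge0),\qquad\eta_{-2}=\eta_{-1}=\eta_0 .$$
Choose $\eta_0$ so that $\Omega=[0,k\eta_{T+2}]^d$ has diameter $1/20$. Since $(|V_t|+1)/k_{t-1}\le t^{-2}$ for $t\ge1$,
$$cK^{-1/d}\le\eta_0\le K^{-1/d}.\tag{10}$$

Regard the top blocks as the children of a root of level $T+1$, whose cube is $\Omega$ and which has no vertices. A block of level $t\le T$ gets a cube of side $k_t\eta_{t+1}$. Divide every level-$t$ cube into *cells* of side $\eta_{t+1}$. For $t\ge1$, assign one child $Q'$ to each cell. If the cell has lowest corner $o$, the cube of $Q'$ and its *extended cube* are, respectively,
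$$o+\big[(|V_t|+1)\eta_t,\ \eta_{t+1}\big]^d\qquad\text{and}\qquad o+\big[\eta_t,\ \eta_{t+1}\big]^d .$$
Extended cubes of distinct children are at distance at least $\eta_t$.

**Marks.** For $t\le T$, number the elements of $V_t$ from $1$ to $|V_t|$. If $v$ has number $n$, the *marks with label $(t,v)$* are the reals $o_j+n\eta_t$, where $o_j$ ranges over coordinates of lowest corners of level-$t$ cells. The cubes come from the same one-dimensional construction in every coordinate. So marks with different labels are distinct. Moreover, a point having a level-$t$ mark as a coordinate is at distance at least $\eta_t$ from every non-extended cube of level $t-1$.

**Wires.** There are two kinds of wires.

The *conductor* of a vertex $v$ of a level-$t$ block $Q$ consists of the points in the extended cube of $Q$ with at least $d-1$ coordinates labeled $(t,v)$. It is a connected grid of segments. In each cell of $Q$ it has one *junction*, all of whose coordinates have that label. Its *base point* is the junction in the lowest cell.

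Each arc gets a *jumper*, defined from a point $x$ on the conductor of its tail and a point $x'$ on the conductor of its head. For an arc within a block, use the two base points. For an arc between a child and its parent, use the child's base point and the parent's junction in the child's cell. The jumper runs from $(x'_1,x_2,\dots,x_d)$ to $(x'_1,\dots,x'_{d-1},x_d)$, changing coordinates $2,\dots,d-1$ in order. It starts on the tail conductor and ends on the head conductor.

A block *owns* its conductors, its internal jumpers, and the jumpers to and from its parent. The wires owned by a level-$t$ block lie in its extended cube and are unions of edges of the grid $\eta_t\mathbb Z^d$. Every point on them has a level-$t$ mark as a coordinate.

Cut these wires into *steps* of length $\eta_{t-1}$, and call the endpoints *nodes*. Steps on conductors are taken with both orientations. Steps on jumpers are oriented from tail to head. A step $x^-\to x^+$ has midpoint $\bar x$ and half-length $\varrho$.

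**Lemma 7.**

*(a) Distinct wires meet only where a jumper starts on its tail conductor or ends on its head conductor. Such a point is a node of both wires.*

*(b) Take a step and a node $x\ne x^\pm$. Let $t$ be the level of the lowest common ancestor of their owners, counting each block as its own ancestor. Then*
$$\|x-\bar x\|-\varrho\ge\eta_{t-2}^2/(2\eta_t).$$

*Proof.* (a) Conductors with different labels are disjoint because $2(d-1)>d$. Conductors with the same label lie in disjoint extended cubes.

Along a jumper, the first coordinate has the label of the head and the last has the label of the tail. Two jumpers that meet therefore have the same ordered pair of labels. They then have the same owner and represent the same arc.

For the same reason, a jumper can meet only conductors that carry one of its two labels. The interval between $x_j$ and $x_j'$ contains exactly one mark of each of those labels. So $d-1$ coordinates have the tail label only at the start of the jumper, and $d-1$ have the head label only at its end.

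The endpoints of a level-$t$ jumper lie in $\eta_t\mathbb Z^d$, and the conductors it meets have level $t$ or $t+1$. These endpoints are therefore nodes of both wires.

(b) Let $Q$ be the common ancestor. Suppose the owners descend from different children of $Q$, or one owner is $Q$ and the other has level at most $t-2$. Then $\|x-\bar x\|\ge\eta_t$ and $\varrho\le\eta_t/2$, which suffices.

Otherwise both owners have level $t$ or $t-1$. Then $x$ lies on an edge of the grid $\eta_{t-1}\mathbb Z^d$, and the step lies within one edge of that grid. The closed ball having a grid edge as its diameter meets the union of all grid edges only in that edge. By (a), $x$ is not on the step, so $\|x-\bar x\|>\varrho$. Since $x,x^-,x^+\in\eta_{t-2}\mathbb Z^d$,
$$\|x-\bar x\|^2-\varrho^2=\langle x-x^-,x-x^+\rangle\ge\eta_{t-2}^2 .$$
Thus $\|x-\bar x\|-\varrho\ge\eta_{t-2}^2/(2\varrho+\eta_{t-2})\ge\eta_{t-2}^2/(2\eta_t)$. ∎

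### D.4 The signed measures

Identify every vertex with its base point. For an arc $e=(x\to x')$ of $G_Q$, with $Q$ of level $t$, choose a directed path of steps from $x$ to $x'$ through the tail conductor, the jumper and the head conductor. It can be chosen with at most $C\eta_{t+2}/\eta_{t-2}=e^{o(t)}$ steps. Summing over this path, define
$$\sigma_e=\sum(\delta_{\bar x}-\delta_{x^-}),\qquad S_e=\sum\varrho .$$
If $f$ is 1-Lipschitz, then $f(\bar x)\le\varrho+\min\{f(x^-),f(x^+)\}$ on each step. Hence
$$\sigma_e(f)\le S_e-\big(f(x)-f(x')\big)_+.\tag{11}$$

Write $\Lambda_e=\Lambda_t$ for these arcs, and define
$$\sigma_{\mathbf a}=\sum_{Q\text{ leaf}}U_Q-\sum_{Q\text{ top}}U_{Q,0}+\sum_e\Lambda_e\sigma_e,\qquad S=\sum_e\Lambda_eS_e\ge0 .$$
This measure has total mass zero, and only its first sum depends on $\mathbf a$. Let $\nu_{j,a}$ be the law of the random terminal $u+e_a$ of leaf $j$. Then
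$$\sigma_{\mathbf a}=\sigma_0+\frac1K\sum_{j=1}^K\nu_{j,a_j},$$
where $\sigma_0$ is a fixed, finitely supported measure of total mass $-1$. There are $K/K_t$ blocks of level $t$, each with $e^{o(t)}$ arcs, and $(K/K_t)\Lambda_t=8q_t/\Pi_{t-1}$. By (6),
$$\|\sigma_0\|\le1+\frac{4q_T}{\Pi_T}+\sum_{t\ge1}\frac{e^{o(t)}}{\Pi_{t-1}}\le C_0,\tag{12}$$
where $C_0$ is independent of $N$.

**Lemma 8.** *There are $\tau\asymp N^{-1/d}$ and a 1-Lipschitz $f_0:\Omega\to[-\frac1{20},\frac1{20}]$, both independent of $\mathbf a$, such that $\sigma_{\mathbf a}(f_0)=S$ for all $\mathbf a$. Moreover:*

*(a) Under $\mathsf H_0$, every 1-Lipschitz $f$ satisfies $\sigma_{\mathbf a}(f)\le S$.*

*(b) Under $\mathsf H_1$, some 1-Lipschitz $f_1:\Omega\to[-\frac1{20},\frac1{20}]$ satisfies $\sigma_{\mathbf a}(f_1)\ge S+\tau/2$ and $\|f_1-f_0\|_\infty^2=o(\tau)$, uniformly in $\mathbf a$.*

*Proof.* For (a), sum Lemma 6 over all blocks of levels $1,\dots,T$. The intermediate levels cancel. Since all top blocks have class $0$, we obtain
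$$\sum_{Q\text{ leaf}}U_Q(f)-\sum_{Q\text{ top}}U_{Q,0}(f)\le\sum_{e=(x\to x')}\Lambda_e\big(f(x)-f(x')\big)_+ .$$
Adding (11) with weights $\Lambda_e$ proves (a).

*Choice of $\tau$.* By (6), $\eta_{t-2}^2/\eta_t\ge\eta_0\Pi_t^3e^{-o(t)}$. We can therefore take $\tau=c\eta_0$, with $0<c\le1$ depending only on $d$, such that
$$3h_t\Pi_t\tau\le\eta_{t-2}^2/(2\eta_t)\qquad\text{for all }t\ge0.\tag{13}$$
By (10), $\tau\asymp N^{-1/d}$.

*A monotone function on the nodes.* Work under $\mathsf H_1$ and define $g$ from the top down. On a block of level $t\ge1$ with word $w$, put $g(x)=g_Q+\tau\Pi_{t-1}x_w$ for $x\in V_t$. On a leaf of class $a$, put $g(u)=g_Q+\tau u_a$. The offset $g_Q$ is zero for a top block. For any other block, it is the value of $g$ at the position of its slot.

Terminal $u$ of a level-$t$ block of class $a$ then has value $g_Q+\tau\Pi_tu_a$. This equals the value at the parent's vertex to which it is attached. So $g$ is nondecreasing along all arcs. Its values on a block and all its descendants lie in an interval of length $3h_t\Pi_t\tau$. The same bound holds for the root.

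Give every node on a conductor the value of its vertex. Give every interior node of a jumper the value of its tail. By Lemma 7(a) this is well defined, and $g(x^-)\le g(x^+)$ on every step.

*Extension to $\Omega$.* Define
$$f_1(x)=\max_{\text{steps}}\big(g(x^-)+\varrho-\|x-\bar x\|\big).$$
This function is 1-Lipschitz. At a node $x$, every term of the maximum is at most $g(x)$. For $x=x^\pm$ this follows from monotonicity, and otherwise from Lemma 7(b) and (13). Every node starts some step, so $f_1=g$ at all nodes. On each step, $f_1(\bar x)\ge g(x^-)+\varrho$, and the Lipschitz property forces equality. Thus $\sigma_e(f_1)=S_e$ for every arc.

The leaves contribute $\tau$ to $\sigma_{\mathbf a}(f_1)$. On a top block, $Z_1=Y=\tau\Pi_T$ and every other $Z_b$ vanishes. Since $k^dF_T\Pi_T=1$,
$$\sigma_{\mathbf a}(f_1)=S+\tau(1-\kappa_T-\beta_T)\ge S+\tau/2 .$$

Define $f_0$ by the same formula with $g=0$. The same argument gives $\sigma_{\mathbf a}(f_0)=S$ for every $\mathbf a$. Both functions vanish at some node, so both are bounded by $\operatorname{diam}\Omega=1/20$.

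Finally, $\|f_1-f_0\|_\infty\le3h_T\Pi_T\tau$, and $\tau\le\Pi_T^{-3}$ by (6) and (10). Hence $\|f_1-f_0\|_\infty^2/\tau\le9h_T^2/\Pi_T\to0$. ∎

## Appendix E. Proofs of Proposition 3 and Corollary 1

Let $\theta=1/(4(17+C_0))$, with $C_0$ from (12).

*Proof of Proposition 3.* The torus metric is Euclidean on $[0,1/2]^d$, which contains $\Omega$. Give $f_0$ and $f_1$ the value $-1/8$ at $e_1/4$ and the value $1/8$ at $e_1/2$. They remain 1-Lipschitz, since both points are at distance at least $1/5$ from $\Omega$. Extend them to $\mathbb T^d$ by McShane's formula $x\mapsto\inf_z\{f(z)+d_{\mathcal M}(x,z)\}$, and clip to $[-1/8,1/8]$. They are still 1-Lipschitz, and $\|f_1-f_0\|_\infty$ does not increase.

Draw an input $x$ and a sign $\varsigma$ from the following mixture.

- For each leaf $j$, with weight $17\theta/K$, draw $a$ uniformly from $\Sigma_0$ and then $x\sim\nu_{j,a}$. Set $\varsigma=1$ if $a=a_j$, and otherwise draw a fair sign.
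- With weight $\theta\|\sigma_0\|$, draw $x\sim|\sigma_0|/\|\sigma_0\|$ and let $\varsigma$ be the sign of $\sigma_0$ at $x$.
- With weight $1/8$ each, take $(x,\varsigma)=(e_1/2,1)$ or $(e_1/4,-1)$.
- With the remaining weight, which is at least $1/2$, draw a uniform $x$ and a fair sign.

The law of $x$ does not depend on $\mathbf a$, and
$$\Phi(f):=\mathbb E[\varsigma f(x)]=\theta\sigma_{\mathbf a}(f)+\tfrac18\big(f(e_1/2)-f(e_1/4)\big).$$
In particular, $\Phi(f_0)=S':=\theta S+1/32$.

Set $y=f_0(x)+\varsigma/2$. Then $|f(x)-y|=|\frac12-\varsigma(f-f_0)(x)|$. For either loss, this gives
$$\epsilon+S'-\Phi(f)\ \le\ R(f)\ \le\ \epsilon+S'-\Phi(f)+\|f-f_0\|_\infty^2,\tag{14}$$
where the upper bound requires $\|f-f_0\|_\infty\le1/2$. Taking $\tilde f=2f_0$ gives $R(\tilde f)\le\epsilon-1/32+1/64$. This proves claim 1.

Under $\mathsf H_0$, Lemma 8(a) gives $\Phi(f)\le S'\,\mathrm{Lip}(f)$. By (14), every feasible $f$ has $\mathrm{Lip}(f)\ge1$. Since $f_0$ is feasible, $P^*=1$.

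Under $\mathsf H_1$, take $f=(1-\theta\tau)f_1$. Lemma 8(b) and $|f_1|\le1/8$ give $\Phi(f)\ge S'+3\theta\tau/8$, while $\|f-f_0\|^2_\infty=o(\tau)$. By (14), $f$ is feasible for large $N$. Hence $P^*\le1-\theta\tau$.

Any estimator defines a test of $\mathsf H_0$ against $\mathsf H_1$ by comparison with $1-\theta\tau/2$. The test is correct whenever $|\hat P-P^*|<\theta\tau/2$. By Lemma 5, its two error probabilities sum to at least $1-o(1)$. For some $\mathbf a$, the estimation error is therefore at least $\theta\tau/2\asymp N^{-1/d}$ with probability at least $1/2-o(1)$. This proves claim 2.

For claim 3, suppose $R(\hat f)\le\epsilon+e$ and $\mathrm{Lip}(\hat f)^2\le P^*+e$, with $e\le1/64$. Lemma 2 gives $|\mathrm{Lip}(\hat f)^2-P^*|\le256e$. Apply claim 2 to the estimator $\mathrm{Lip}(\hat f)^2$ and decrease $c$. ∎

*Proof of Corollary 1.* For $d\ge3$, the empirical measure $\hat\nu$ of any distribution $\nu$ on $[0,1]^d$ satisfies $\mathbb E\,W_1(\hat\nu,\nu)\le CN^{-1/d}$ (Dudley, 1969). The triangle inequality gives the upper bound.

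For the lower bound, write $\sigma_0=\sigma_0^+-\sigma_0^-$, and let $\mathcal U$ be the uniform measure on $[0,1]^d$. Define the probability measures
$$\nu=\theta\Big(\sigma_0^++\frac1K\sum_j\nu_{j,a_j}\Big)+\big(1-\theta\|\sigma_0^-\|\big)\mathcal U,\qquad\nu'=\theta\sigma_0^-+\big(1-\theta\|\sigma_0^-\|\big)\mathcal U .$$
The measure $\nu'$ does not depend on $\mathbf a$, and $\nu-\nu'=\theta\sigma_{\mathbf a}$. By Kantorovich–Rubinstein duality and Lemma 8, $W_1(\nu,\nu')=\theta S$ under $\mathsf H_0$, and $W_1(\nu,\nu')\ge\theta S+\theta\tau/2$ under $\mathsf H_1$.

Lemma 5 applies to the sample from $\nu$. By the same testing argument, every estimator has, for some $\mathbf a$, expected error at least $(\frac12-o(1))\theta\tau/4\asymp N^{-1/d}$. ∎
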